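\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Stabilization by additional anti-diffusion]{Stabilization of the clamped linear Kuramoto--Sivashinsky equation by additional time-varying anti-diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

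\begin{abstract}
The linear Kuramoto--Sivashinsky equation on $(0,1)$ with clamped ends, constant anti-diffusion $\varrho$, and distributed additive or bilinear inputs is integral input-to-state stable (iISS) exactly when $\varrho<4\pi^2$. We prove that this restriction disappears if $\varrho$ depends on time. For every $\varrho_0$, every period and every decay rate, some smooth periodic $\varrho(t)\ge\varrho_0$ makes the equation iISS and, without inputs, exponentially stable at that rate. More generally, on any fixed time interval, the evolution operators of such coefficients are norm dense in the compact operators that commute with the reflection of $(0,1)$. For $\varrho_0>4\pi^2$ and $\Theta\in\Kc$, stabilization is possible with arbitrarily small energy $\sup_t\int_t^{t+1}\Theta(|\varrho-\varrho_0|)$ if and only if $\liminf_{r\to\infty}\Theta(r)\,r^{-2}\ln r=0$. Necessity is shown by a Lyapunov function whose Sobolev index varies in time. For the equation with the convective term we obtain local input-to-state stability.
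\end{abstract}

\maketitle

\section*{Introduction}

Input-to-state stability (ISS) \cite{Son89} and integral input-to-state stability (iISS) \cite{Son98,ASW00} bound the state of a system in terms of the amplitude and the energy of its input, respectively. For infinite-dimensional systems, the theory is surveyed in \cite{MiP20}. Lyapunov methods for time-varying evolution equations were developed by Heni, Mironchenko, Wirth, Damak and Hammami \cite{HMW25}; see also \cite{BDZZ25}.

\textbf{The Kuramoto--Sivashinsky equation.}
The first example in \cite{HMW25} is a perturbation of the linear Kuramoto--Sivashinsky (KS) equation with clamped ends,
\begin{equation}\tag{KS}\label{KS}
x_t=-x_{zzzz}-\varrho\,x_{zz}\quad\text{on }(0,1),\qquad x=x_z=0\quad\text{at }z=0,1,
\end{equation}
by a time-varying damping and a time-varying input term of bilinear growth. It is shown to be iISS if $\varrho<4\pi^2$ \cite[Proposition 6.1]{HMW25}, which is the stability threshold of \eqref{KS} found in \cite{LiK01}. The anti-diffusion $\varrho$, which decides stability, is constant in that example. We ask whether the threshold is still an obstruction when $\varrho$ varies too:
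\begin{quote}
\emph{If $\varrho(t)\ge\varrho_0>4\pi^2$ for all $t$, must the equation fail to be iISS?}
\end{quote}
One expects the answer to be yes. The frozen-time generators are self-adjoint, each has a positive eigenvalue, and so does each of their averages. Raising $\varrho$ by $v>0$ adds $2v\|x_z\|^2$ to $\frac{d}{dt}\|x\|^2$, whatever the state. For hinged or periodic boundary conditions the answer is indeed yes. We show that for clamped ends it is no.

\textbf{Related results.}
Unstable KS equations can be stabilized by boundary feedback, and arbitrary decay rates are achievable; see \cite{Cer10,CoL15} and, for spatially varying anti-diffusion, \cite{BKS26}. These designs use an actuator and a measurement of the state. Stabilization by oscillating coefficients, without measurements, is known as vibrational control \cite{Mee80,BeH91} and is usually based on averaging. If $\varrho$ is regarded as a control, then \eqref{KS} is a bilinear system. For bilinear parabolic equations, one scalar control can steer solutions locally to the ground state trajectory \cite{ACU21}, and several controls can give small-time global approximate controllability \cite{DPU25}. In those results the control depends on the initial state. Here a single scalar function, subject to a one-sided constraint, has to work for all initial states at once. We know of no earlier result of this kind for \eqref{KS}.

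\textbf{Contribution.}
We determine the norm closure of the set of evolution operators of \eqref{KS} over a fixed time interval, for coefficients $\varrho(t)\ge\varrho_0$. It consists of all compact operators that commute with the reflection $z\mapsto1-z$ (Theorem~\ref{thm:dense}). Approximating the zero operator gives periodic stabilization with any period and any decay rate (Corollary~\ref{cor:stab}). The added anti-diffusion can be arbitrarily small in $L^p$ over a period, for each $p<2$. We also find the exact limit of this effect. The threshold $4\pi^2$ survives all perturbations of sufficiently small $\Theta$-energy if and only if $\Theta(r)$ grows at least like $r^2/\ln r$ (Theorem~\ref{thm:sharp}). We do not bound the amplitude of $\varrho$ or the overshoot from above.

The mechanism is a boundary effect. A short, tall pulse of $\varrho$ leaves a smooth state $x$ almost unchanged, except that it creates a wave packet at each end, proportional to the value of $x_{zz}$ there. A second pulse returns these packets to the low modes, and a slight difference in the heights of the pulses reverses the sign. The pair thus acts as an impulsive boundary feedback with any real gain, although nothing is measured. This connects the question with stabilization by time-varying static output feedback \cite{AeW92,Bro99}.

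Section~\ref{sec:system} introduces the system and reduces iISS to a property of its evolution family. Section~\ref{sec:pulses} analyzes the pulses, and Section~\ref{sec:attain} proves the density and stabilization results. Section~\ref{sec:lyap} contains the Lyapunov construction for the converse. Examples and a conclusion follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\textbf{Notation.}
Let $X=L^2(0,1)$ be the real Hilbert space with norm $\|\cdot\|$ and inner product $\la\cdot,\cdot\ra$. It is complexified in contour integrals. Primes denote derivatives in $z$. We write $(Rx)(z)=x(1-z)$, $X_\pm=\{x\in X:Rx=\pm x\}$ and $(f\otimes g)x=\la x,g\ra f$. For a Banach space $U$, the space $PC(\R_+,U)$ consists of the bounded, right-continuous, piecewise continuous functions. The class $\Kc$ consists of the continuous, strictly increasing functions on $\R_+$ that vanish at zero, and $\Kc_\infty$ and $\mathcal{KL}$ have their usual meaning. In estimates, $C$ and $c$ are positive constants that may change from line to line.

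\section{The KS equation as a time-varying control system}\label{sec:system}

For $\varrho\in\R$ let $\Ac_\varrho=-\partial_z^4-\varrho\,\partial_z^2$, and let $A_\varrho$ be its restriction to $D=H^4(0,1)\cap H^2_0(0,1)$. The operator $A_\varrho$ is self-adjoint, has compact resolvent, commutes with $R$, and satisfies
\begin{equation}\label{eq:form}
\la A_\varrho x,x\ra=\varrho\|x'\|^2-\|x''\|^2=\frac{\varrho^2}{4}\|x\|^2-\Big\|x''+\frac\varrho2x\Big\|^2,\qquad x\in D.
\end{equation}
Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ satisfy $cj^4\le-\lambda_j\le Cj^4$ for large $j$. Wirtinger's inequality gives $\|x''\|^2\ge4\pi^2\|x'\|^2$ on $H_0^2$, with equality for $x=1-\cos2\pi z$. Hence $\lambda_1$ has the sign of $\varrho-4\pi^2$.

Let $\varrho\in PC(\R_+,\R)$. We use the following standard facts on variational parabolic problems \cite[Chapter 3]{LiM72}. For $x_0\in X$ and $f\in L^2_{\rm loc}(X)$, the problem
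\begin{equation}\label{eq:lin}
\dot x=A_{\varrho(t)}x+f,\qquad x(t_0)=x_0,
\end{equation}
has a unique weak solution in $C([t_0,\infty),X)\cap L^2_{\rm loc}([t_0,\infty),H_0^2)$. It is given by the variation of constants formula with a strongly continuous evolution family $\{W_\varrho(t,s)\}_{t\ge s\ge0}$. The function $\|x\|^2$ is locally absolutely continuous, and
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|x\|^2\le\varrho(t)^2\|x\|^2-\|x''\|^2+2\la x,f\ra\quad\text{a.e.}
\end{equation}
In particular, $\|W_\varrho(t,s)\|\le e^{C(t-s)}$. If $x_0\in H_0^2$, then $x\in H^1_{\rm loc}(X)\cap L^2_{\rm loc}(D)\cap C(H_0^2)$, as one sees by treating $-\varrho x''$ as a forcing term for the self-adjoint operator $A_0$. Thus, for $T>0$, the operator $W_\varrho(T,0)$ maps $X$ into $H_0^2$ and is compact. It also commutes with $R$. Finally, variation of constants and the bound on $x''$ in \eqref{eq:energy} give
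\begin{equation}\label{eq:cont}
\|W_\varrho(T,0)-W_{\tilde\varrho}(T,0)\|\le C\|\varrho-\tilde\varrho\|_{L^2(0,T)},
\end{equation}
where $C$ depends only on $T$ and on bounds for $|\varrho|$ and $|\tilde\varrho|$.

We study the control system
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\varrho(t)}x(t)+Bu(t)+\psi(t,x(t),u(t)),\qquad x(t_0)=x_0,
\end{equation}
with $u\in PC(\R_+,U)$, under the following standing assumption.
\begin{description}
\item[$(\mathcal H)$] $B\in L(U,X)$. The map $\psi:\R_+\times X\times U\to X$ is continuous, is Lipschitz in $x$ on bounded subsets of $\R_+\times X\times U$, and satisfies $\|\psi(t,x,u)\|\le C\|x\|\|u\|_U$.
\end{description}
The usual contraction argument and Gronwall's lemma give unique global mild solutions.

\begin{dfn}
System \eqref{eq:sys} is \emph{iISS} if there are $\beta\in\mathcal{KL}$, $\chi_1\in\Kc_\infty$ and $\chi_2\in\Kc$ such that all solutions satisfy
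\[
\|x(t)\|\le\beta(\|x_0\|,t-t_0)+\chi_1\Big(\int_{t_0}^t\chi_2(\|u(s)\|_U)\,ds\Big),\qquad t\ge t_0\ge0.
\]
It is \emph{ISS} if the estimate holds with $\chi_1(\sup_s\|u(s)\|_U)$ as its last term, and \emph{locally ISS} if the latter estimate holds for $\|x_0\|$ and $\sup_s\|u(s)\|_U$ below a fixed positive bound. The family $W_\varrho$ is \emph{uniformly exponentially stable with rate} $\omega>0$ if $\|W_\varrho(t,s)\|\le Me^{-\omega(t-s)}$ for some $M$ and all $t\ge s\ge0$.
\end{dfn}

The next result adapts the constructions in \cite{MiI16} and \cite[Theorems 4.5 and 5.2]{HMW25}. Here \eqref{eq:energy} makes it possible to obtain coercivity by adding $\|x\|^2$.

\begin{prop}\label{prop:iISS}
Let $\varrho\in PC(\R_+,\R)$. System \eqref{eq:sys} is iISS if and only if $W_\varrho$ is uniformly exponentially stable. In that case it is also ISS if $\psi=0$, and the function
\begin{equation}\label{eq:V}
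V(t,x)=\|x\|^2+\big(1+\sup\varrho^2\big)\int_t^\infty\|W_\varrho(\tau,t)x\|^2d\tau
\end{equation}
satisfies $\|x\|^2\le V(t,x)\le C\|x\|^2$ and, along the solutions of \eqref{eq:lin},
\begin{equation}\label{eq:Vdot}
\frac{d}{dt}V(t,x(t))\le-\|x\|^2-\|x''\|^2+C\|x\|\|f\|\quad\text{a.e.}
\end{equation}
\end{prop}

\begin{proof}
With $u=0$, iISS gives $\|W_\varrho(t,s)\|\le\beta(1,t-s)$. Uniform exponential stability follows from the evolution property.

Conversely, let $W=W_\varrho$ be uniformly exponentially stable. The bounds on $V$ are clear. For fixed $\tau$, the map $t\mapsto W(\tau,t)x(t)$ is absolutely continuous on $[t_0,\tau]$ with derivative $W(\tau,t)f(t)$. By Fubini's theorem, the integral in \eqref{eq:V} is locally absolutely continuous along the solution, with derivative
\[
-\|x(t)\|^2+2\int_t^\infty\la W(\tau,t)x(t),W(\tau,t)f(t)\ra\,d\tau .
\]
Together with \eqref{eq:energy}, this proves \eqref{eq:Vdot}.

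Now take $f=Bu+\psi$. If $\psi=0$, then $\dot V\le-cV+C\|u\|_U^2$, which gives ISS. In general, $Z=\ln(1+V)$ satisfies $\dot Z\le-c(1-e^{-Z})+C\|u\|_U$. As $1-e^{-Z}$ is positive definite, the comparison principle \cite[Corollary IV.3]{ASW00} provides $\hat\beta\in\mathcal{KL}$, independent of the solution, with $Z(t)\le\hat\beta(Z(t_0),t-t_0)+2C\int_{t_0}^t\|u\|_U$. The bounds on $V$ turn this into the iISS estimate.
\end{proof}

We measure perturbations of the coefficient by an integral gain, as for the inputs in the iISS estimate.

\begin{dfn}\label{def:sub}
For $\Theta\in\Kc$, the \emph{$\Theta$-energy} of a function $v:\R_+\to\R$ is
\[
E_\Theta(v)=\sup_{t\ge0}\int_t^{t+1}\Theta(|v(s)|)\,ds .
\]
We call $\Theta$ \emph{subcritical} if $\displaystyle\liminf_{r\to\infty}\frac{\Theta(r)\ln r}{r^2}=0$.
\end{dfn}

For example, $r^p$ is subcritical for $0<p<2$, whereas $r^2/\ln(e+r)$ is not.

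\section{Pulses of anti-diffusion}\label{sec:pulses}

In this section we compute the effect on smooth states of a large constant anti-diffusion that acts for a short time.

\subsection{Boundary layers}
Fix a parity $\pm$. For $\Im\xi>0$ put
\[
y_\xi(z)=\frac{e^{i\xi z}\pm e^{i\xi(1-z)}}{1\pm e^{i\xi}},\qquad
m(\xi)=y_\xi'(0)=i\xi\,\frac{1\mp e^{i\xi}}{1\pm e^{i\xi}} .
\]
Then $Ry_\xi=\pm y_\xi$, $y_\xi(0)=1$ and $y_\xi''=-\xi^2y_\xi$. Let $\xi_1,\xi_2$ be roots of
\begin{equation}\label{eq:char}
\varrho\xi^2-\xi^4=\lambda
\end{equation}
in the upper half-plane, and suppose that the numbers $m_k=m(\xi_k)$ are distinct. The functions
\begin{equation}\label{eq:w}
w_0=\frac{m_1y_{\xi_2}-m_2y_{\xi_1}}{m_1-m_2},\qquad w_1=\frac{y_{\xi_1}-y_{\xi_2}}{m_1-m_2}
\end{equation}
have parity $\pm$ and solve $\Ac_\varrho w=\lambda w$. Their boundary values are $w_0(0)=w_1'(0)=1$ and $w_0'(0)=w_1(0)=0$.

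We integrate over the contour $\Cc=\{1+re^{\pm3\pi i/4}:r\ge0\}$, oriented upwards. It satisfies
\begin{equation}\label{eq:contour}
|\arg s|<\frac{3\pi}{4},\qquad|s+a|\ge\frac{1+a}{\sqrt2}\qquad\text{for } s\in\Cc,\ a\ge0 .
\end{equation}

\subsection{A single pulse}
A pulse with parameters $q,\sigma>0$ is the constant coefficient $\varrho=2q^2$, applied for the time $\tau$ below. We put
\begin{equation}\label{eq:param}
\tau=\frac{\sigma}{q^4},\qquad\delta=\frac{2\sqrt\sigma}{q},\qquad
\alpha=\frac{2e^\sigma\delta^{1/2}}{\sigma q^2}=\frac{2^{3/2}e^\sigma}{\sigma^{3/4}q^{5/2}},
\end{equation}
and define a wave packet of width $\delta$ by
\[
g(z)=\delta^{-1/2}h(z/\delta)\cos qz,\qquad h(\zeta)=\frac{\zeta}{2\sqrt\pi}\,e^{-\zeta^2/4}.
\]
Let $Y_\pm=\{x\in H^8(0,1)\cap H_0^2(0,1)\cap X_\pm:\|x\|_{H^8}\le1\}$.

\begin{lem}\label{lem:pulse}
Let $\sigma\to\infty$, and let $q=q(\sigma)$ be such that $\alpha$ stays bounded. Then $e^\sigma\le q^3$ for large $\sigma$, and for both parities
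\[
\sup_{x\in Y_\pm}\big\|e^{\tau A_{2q^2}}x-x-\alpha\,x''(0)\,(g\pm Rg)\big\|\to0 .
\]
\end{lem}

\begin{proof}
Boundedness of $\alpha$ gives $q^3\ge c\,e^{6\sigma/5}\sigma^{-9/10}$. This proves the first claim and shows that $\delta\to0$. Write $A=A_{2q^2}$ and $\Ac=\Ac_{2q^2}$. By \eqref{eq:form}, $A\le q^4$. For $s\in\Cc$ let $\lambda=q^4+s/\tau=q^4(1+s/\sigma)$. By \eqref{eq:contour} and the spectral theorem,
\begin{equation}\label{eq:res}
|\lambda|\ge\frac{q^4}{\sqrt2},\qquad\|(\lambda-A)^{-1}\|\le\sqrt2\,\tau,\qquad
e^{\tau A}=\frac{e^\sigma}{2\pi i\,\tau}\int_\Cc e^s(\lambda-A)^{-1}ds .
\end{equation}

\noindent\textbf{Step 1: the boundary layers.}
Using principal square roots, put $\eta=\sqrt{s/\sigma}$, $\kappa_1=\sqrt{1+i\eta}$ and $\kappa_2=\sqrt{1-i\eta}$. Then $\xi_1=q\kappa_1$ and $\xi_2=-q\kappa_2$ solve \eqref{eq:char}. Since $|\arg\eta|<3\pi/8$, we have $|\arg\kappa_k|<7\pi/16$, and both $|\kappa_k|$ and $\Re\kappa_k$ are comparable to $(1+|\eta|)^{1/2}$. As $|\eta|\ge c/\sqrt\sigma$, it follows that
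\[
\Im\xi_k=\frac{q\Re\eta}{2\Re\kappa_k}\ge\frac{cq|\eta|}{(1+|\eta|)^{1/2}}\ge\frac c\delta .
\]
Hence $e^{i\xi_k}\to0$ and $m_1-m_2=iq(\kappa_1+\kappa_2)(1+o(1))$, uniformly in $s\in\Cc$. In particular, $q+|m_1|+|m_2|\le C|m_1-m_2|$.

Write $w_l=\tilde w_l\pm R\tilde w_l$, where $\tilde w_l$ is obtained from \eqref{eq:w} by replacing $y_{\xi_k}$ with $e^{i\xi_kz}/(1\pm e^{i\xi_k})$. For large $\sigma$ we obtain
\begin{equation}\label{eq:dom}
|\tilde w_0(\delta\zeta)|+q\,|\tilde w_1(\delta\zeta)|\le Ce^{-c\zeta},\qquad\zeta\ge0,\ s\in\Cc .
\end{equation}
For fixed $s$ we have $m_1/q\to i$ and $m_2/q\to-i$. Since $q\delta=2\sqrt\sigma$, we also have $\delta\xi_1=q\delta+i\sqrt s+o(1)$ and $\delta\xi_2=-q\delta+i\sqrt s+o(1)$. Thus, for fixed $s$ and $\zeta$,
\[
\tilde w_0(\delta\zeta)=e^{-\sqrt s\,\zeta}\cos(q\delta\zeta)+o(1).
\]
The classical inverse Laplace transform of $e^{-\sqrt s\,\zeta}$ gives $\frac1{2\pi i}\int_\Cc e^{s-\sqrt s\,\zeta}ds=h(\zeta)$. By \eqref{eq:dom} and dominated convergence, first in $\zeta$ and then in $s$,
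\begin{equation}\label{eq:packet}
\Big\|\frac{\delta^{-1/2}}{2\pi i}\int_\Cc\frac{e^s\,w_0}{(1+s/\sigma)^2}\,ds-(g\pm Rg)\Big\|\to0 .
\end{equation}

\noindent\textbf{Step 2: expansion of the resolvent.}
Let $x\in Y_\pm$, $f=Ax\in H^4(0,1)$ and $b=f(0)w_0+f'(0)w_1$. By parity, $f-b$ satisfies the boundary conditions at both ends. So $f-b\in D$ and $(\lambda-A)(f-b)=\lambda f-\Ac f$. Consequently,
\[
(\lambda-A)^{-1}x=\frac x\lambda+\frac{(\lambda-A)^{-1}f}{\lambda}
=\frac x\lambda+\frac f{\lambda^2}+\frac{(\lambda-A)^{-1}\Ac f}{\lambda^2}-\frac b{\lambda^2}.
\]
Inserting this into \eqref{eq:res} gives
\[
e^{\tau A}x=x+\tau f+O\big(e^\sigma q^{-8}\|\Ac f\|\big)-\frac{e^\sigma}{\sigma q^4}\,\frac1{2\pi i}\int_\Cc\frac{e^s\,b}{(1+s/\sigma)^2}\,ds .
\]
Uniformly in $x\in Y_\pm$, we have $\|f\|\le Cq^2$ and $\|\Ac f\|\le Cq^4$. The second and third terms are therefore $O(\sigma q^{-2})$ and $O(q^{-1})$. Moreover, $f(0)=-2q^2x''(0)+O(1)$ and $f'(0)=O(q^2)$. By \eqref{eq:dom},
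\[
\|b+2q^2x''(0)w_0\|\le Cq\,\delta^{1/2},\qquad s\in\Cc .
\]
Replacing $b$ with $-2q^2x''(0)w_0$ thus causes an error $O(\alpha/q)$. The claim follows from \eqref{eq:packet} and \eqref{eq:param}.
\end{proof}

\subsection{Two pulses}
Two equal pulses give a positive operator. The point of the next result is that two slightly different pulses give a gain $k$ of either sign.

\begin{prop}\label{prop:kick}
Let $\Theta\in\Kc$ be subcritical and let $\varrho_0,k\in\R$. There are times $T_n\to0$ and step functions $v_n\ge0$ on $[0,T_n]$ such that $\int_0^{T_n}\Theta(v_n)\to0$ and, for both parities,
\[
\sup_{x,y\in Y_\pm}\big|\la W_{\varrho_0+v_n}(T_n,0)x,y\ra-\la x,y\ra-k\,x''(0)\,y''(0)\big|\to0 .
\]
\end{prop}

\begin{proof}
For $k=0$ take $v_n=0$. Otherwise consider
\[
\nu(d)=\int_0^\infty h(\zeta)^2\cos(\zeta d)\,d\zeta=\frac{(1-d^2)\,e^{-d^2/2}}{4\sqrt{2\pi}} .
\]
Take $d=0$ if $k>0$ and $d=2$ if $k<0$, and fix $\alpha>0$ with $\alpha^2\nu(d)=k$. Define $q=q(\sigma)$ by \eqref{eq:param}. The second pulse has the same $\sigma$ and the parameter
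\[
\tilde q=q+\frac d\delta=q\Big(1+\frac{d}{2\sqrt\sigma}\Big).
\]
We mark its other quantities with a tilde. As $\sigma\to\infty$, we have $\tilde\alpha\to\alpha$ and $\tilde\delta/\delta\to1$. The evolution operator of the two pulses is $\Phi=e^{\tilde\tau A_{2\tilde q^2}}e^{\tau A_{2q^2}}$. Both factors are self-adjoint, and $g,\tilde g$ are bounded in $X$. So Lemma~\ref{lem:pulse} gives, uniformly in $x,y\in Y_\pm$,
\[
\la\Phi x,y\ra=\big\la x+\alpha x''(0)(g\pm Rg),\;y+\alpha y''(0)(\tilde g\pm R\tilde g)\big\ra+o(1).
\]
The packets $g,\tilde g$ are $O(\delta^{1/2})$ in $L^1(0,1)$, so their inner products with $x$ and $y$ tend to zero uniformly. They also tend to zero in $L^2(\frac12,1)$, so $\la g,R\tilde g\ra\to0$. By dominated convergence and the Riemann--Lebesgue lemma,
\[
2\la g,\tilde g\ra=\int_0^\infty h(\zeta)^2\big[\cos(\zeta d)+\cos\big(\zeta(4\sqrt\sigma+d)\big)\big]d\zeta+o(1)\to\nu(d).
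\]
Hence $\la\Phi x,y\ra\to\la x,y\ra+k\,x''(0)y''(0)$ uniformly.

It remains to estimate the energy. For large $\sigma$, the function $v=\varrho-\varrho_0$ takes values in $[0,r]$, where $r=3q^2$. The total duration is at most $2\sigma/q^4\le6q^{-4}\ln q$. Thus $\int\Theta(v)\le27\,\Theta(r)\,r^{-2}\ln r$. Now $r$ depends continuously on $\sigma$ and tends to infinity. Since $\Theta$ is subcritical, the bound tends to zero along a sequence $\sigma_n\to\infty$.
\end{proof}

\section{Attainable evolution operators}\label{sec:attain}

We now combine the pulses with intervals of constant anti-diffusion $\varrho_0$. Write $S(t)=e^{tA_{\varrho_0}}$, and let $(\phi_j)$ be an orthonormal basis of $X$ with $A_{\varrho_0}\phi_j=\lambda_j\phi_j$. We choose each $\phi_j$ in $X_+$ or $X_-$ and put
\[
J_\pm=\{j:\phi_j\in X_\pm\},\qquad\gamma_j=\phi_j''(0).
\]
Elliptic regularity gives $|\gamma_j|\le\|\phi_j\|_{C^2}\le C(1+|\lambda_j|)$.

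\subsection{Boundary values of eigenfunctions}
The first lemma is known from boundary controllability \cite{Cer10}. We include a short proof of the version we need.

\begin{lem}\label{lem:simple}
If $\varrho_0\notin\pi^2\N$, then all eigenvalues $\lambda_j$ are simple and all $\gamma_j$ are nonzero.
\end{lem}

\begin{proof}
Both claims follow if no eigenfunction $\phi$ satisfies $\phi''(0)=0$. Suppose that one does, with eigenvalue $\lambda$. By \eqref{eq:form}, $\lambda<\varrho_0^2/4$, because $\phi''+\varrho_0\phi/2=0$ and $\phi(0)=\phi'(0)=0$ would force $\phi=0$. Hence $(\partial_z^2+\mu_1)(\partial_z^2+\mu_2)\phi=0$ with real $\mu_1\ne\mu_2$ and $\mu_1+\mu_2=\varrho_0$.

Let $f_k$ solve $f_k''=-\mu_kf_k$ with $f_k(0)=0$ and $f_k'(0)=1$. Comparing Cauchy data at $0$ shows that $\phi$ is a nonzero multiple of $f_1-f_2$. Thus $f_1(1)=f_2(1)$ and $f_1'(1)=f_2'(1)$. The identities $(f_k')^2+\mu_kf_k^2=1$ then give $f_1(1)=f_2(1)=0$. So $\mu_1$ and $\mu_2$ are Dirichlet eigenvalues of $-\partial_z^2$, and $\varrho_0\in\pi^2\N$.
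\end{proof}

For a real polynomial $P$ and $t>0$ define
\[
\varphi_P^\pm(t)=\sum_{j\in J_\pm}\gamma_jP(\lambda_j)e^{t\lambda_j}\phi_j,\qquad
k_P^\pm(t)=\sum_{j\in J_\pm}\gamma_j^2P(\lambda_j)e^{t\lambda_j}.
\]
The first series converges in $C^2[0,1]$, and its second derivative at $z=0$ is $k_P^\pm(t)$. Termwise computation gives
\begin{equation}\label{eq:rules}
S(a)\varphi_P^\pm(b)=\varphi_P^\pm(a+b),\qquad
\frac{d}{dt}\varphi_P^\pm=\varphi_{\lambda P}^\pm,\qquad
\la\varphi_P^\pm(a),\varphi_Q^\pm(b)\ra=k_{PQ}^\pm(a+b).
\end{equation}

\begin{lem}\label{lem:kernel}
Let $P\ne0$ have degree $n$. As $t\to0^+$, the function $t^{n+5/4}k_P^+(t)$ has a finite nonzero limit, and $k_P^+(t)-k_P^-(t)\to0$.
\end{lem}

\begin{proof}
For large $|\lambda|$ with $|\arg\lambda|\le3\pi/4$, equation \eqref{eq:char} with $\varrho=\varrho_0$ has the roots
\[
\xi_1=e^{\pi i/4}\lambda^{1/4}(1+o(1)),\qquad\xi_2=e^{3\pi i/4}\lambda^{1/4}(1+o(1)).
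\]
They satisfy $\Im\xi_k\ge c|\lambda|^{1/4}$. So $w_1$ is well defined and polynomially bounded in $C^2[0,1]$. For either parity,
\begin{equation}\label{eq:w1}
w_1''(0)=\frac{\xi_2^2-\xi_1^2}{m_1-m_2}=i(\xi_1+\xi_2)+O\big(e^{-c|\lambda|^{1/4}}\big)=-\sqrt2\,\lambda^{1/4}(1+o(1)).
\end{equation}
For $j\in J_\pm$, integration by parts gives $(\lambda-\lambda_j)\int_0^1w_1\phi_j\,dz=-[w_1'\phi_j'']_0^1=2\gamma_j$. For small $t$, the contour $\Cc/t$ encloses all eigenvalues. Comparing Fourier coefficients, we get
\[
2\varphi_P^\pm(t)=\frac1{2\pi i}\int_{\Cc/t}P(\lambda)e^{t\lambda}w_1\,d\lambda,
\quad\text{and hence}\quad
2k_P^\pm(t)=\frac1{2\pi i}\int_{\Cc/t}P(\lambda)e^{t\lambda}w_1''(0)\,d\lambda .
\]
Substitute $\lambda=s/t$, and let $p_n$ be the leading coefficient of $P$. By \eqref{eq:w1}, dominated convergence and Hankel's formula,
\[
2t^{n+5/4}k_P^\pm(t)\to-\frac{\sqrt2\,p_n}{2\pi i}\int_\Cc s^{n+1/4}e^s\,ds=-\frac{\sqrt2\,p_n}{\Gamma(-n-1/4)}\ne0 .
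\]
The term $i(\xi_1+\xi_2)$ in \eqref{eq:w1} does not depend on the parity. Therefore $k_P^+(t)-k_P^-(t)=O(t^{-n-1}e^{-ct^{-1/4}})$.
\end{proof}

\subsection{The density theorem}
As noted in Section~\ref{sec:system}, every $W_\varrho(T,0)$ is compact and commutes with $R$. Up to closure, there is no other restriction.

\begin{thm}\label{thm:dense}
Let $\Theta\in\Kc$ be subcritical, $\varrho_0\in\R$ and $T,\varepsilon>0$. Let $K\in L(X)$ be compact with $KR=RK$. Then there is $v\in C_c^\infty(0,T)$ such that
\[
v\ge0,\qquad\int_0^T\Theta(v(t))\,dt<\varepsilon,\qquad\|W_{\varrho_0+v}(T,0)-K\|<\varepsilon .
\]
\end{thm}

The proof enlarges a closed semigroup of attainable operators step by step. This general strategy comes from geometric control theory \cite{JuK81}; see \cite{BeP25} for its use with Schr\"odinger equations. The enlargement in Step 2 relies on the singularity found in Lemma~\ref{lem:kernel}.

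\begin{proof}
Until Step 5 we assume that $\varrho_0\notin\pi^2\N$. For $t>0$ let $\Gc(t)$ be the set of norm limits of sequences $W_{\varrho_0+v_n}(t,0)$, where the $v_n\ge0$ are step functions with $\int_0^t\Theta(v_n)\to0$. This set is closed and contains $S(t)$. Concatenation gives $\Gc(a)\Gc(b)\subset\Gc(a+b)$. Reversing a step function in time replaces its evolution operator with the adjoint, so $\Gc(t)$ is closed under adjoints.

For nonzero real polynomials $P,Q$ put
\[
G_{P,Q}(a,b)=\varphi_P^+(a)\otimes\varphi_Q^+(b)+\varphi_P^-(a)\otimes\varphi_Q^-(b).
\]
Call the pair $(P,Q)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
S(a+b)+k\,G_{P,Q}(a,b)\in\Gc(a+b)\qquad\text{for all }a,b>0,\ k\in\R .
\end{equation}
Taking adjoints shows that $(Q,P)$ is then admissible too.

\noindent\textbf{Step 1: the pair $(1,1)$ is admissible.}
Take $T_n$ and $v_n$ from Proposition~\ref{prop:kick}. Put $\Phi_n=W_{\varrho_0+v_n}(T_n,0)$ and $a_n=a-T_n$. The operators $S(t)$ are bounded from $X$ to $H^8\cap H_0^2$, locally uniformly in $t>0$. For $x\in X_\pm$ we have $(S(t)x)''(0)=\la x,\varphi_1^\pm(t)\ra$. Apply the proposition to $\la\Phi_nS(b)x,S(a_n)y\ra$ with $x,y\in X_\pm$. Since all operators involved preserve $X_\pm$, we obtain
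\[
\|S(a_n)\Phi_nS(b)-S(a_n+b)-k\,G_{1,1}(a_n,b)\|\to0 .
\]
The first term is an evolution operator over the time $a+b$, and $a_n\to a$. This proves \eqref{eq:adm} for $P=Q=1$.

\noindent\textbf{Step 2: if $(P,Q)$ is admissible and $\mu\in\R$, then $(P,(\lambda-\mu)Q)$ is admissible.}
Write $G=G_{P,Q}$. For $0<\theta<b$ and $k_1,k_2\in\R$, the operator
\[
K_\theta=\big[S(a+\tfrac\theta2)+k_1G(a,\tfrac\theta2)\big]\big[S(b-\tfrac\theta2)+k_2G(\tfrac\theta2,b-\theta)\big]
\]
belongs to $\Gc(a+b)$. By \eqref{eq:rules},
\[
K_\theta=S(a+b)+k_2G(a+\theta,b-\theta)
+k_1\sum_\pm\varphi_P^\pm(a)\otimes\big[\varphi_Q^\pm(b)+k_2k_{PQ}^\pm(\theta)\,\varphi_Q^\pm(b-\theta)\big].
\]
For small $\theta$ choose $k_1=k/\theta$ and $k_2=-(1+\mu\theta)/k_{PQ}^+(\theta)$. Lemma~\ref{lem:kernel} gives $k_2=O(\theta^{5/4})$ and, for both parities,
\[
k_2k_{PQ}^\pm(\theta)=-1-\mu\theta+o(\theta).
\]
Hence the last bracket, divided by $\theta$, tends to $\frac{d}{db}\varphi_Q^\pm(b)-\mu\varphi_Q^\pm(b)=\varphi_{(\lambda-\mu)Q}^\pm(b)$. So $K_\theta\to S(a+b)+k\,G_{P,(\lambda-\mu)Q}(a,b)$ as $\theta\to0$, which proves the claim.

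By induction and symmetry, $(P,Q)$ is admissible whenever $P$ and $Q$ have only real roots.

\noindent\textbf{Step 3: isolation of two modes.}
Fix $i$. By Lemma~\ref{lem:simple}, we may define for $n\ge i$
\[
P_{i,n}(\lambda)=\prod_{l\le n,\ l\ne i}\frac{\lambda-\lambda_l}{\lambda_i-\lambda_l}.
\]
Since $\sum_{l\ne i}|\lambda_i-\lambda_l|^{-1}<\infty$, for each $a>0$ there is $C$, independent of $n$, such that
\[
|P_{i,n}(\lambda)|\le\prod_{l\ne i}\Big(1+\frac{|\lambda-\lambda_i|}{|\lambda_i-\lambda_l|}\Big)\le Ce^{a|\lambda|/2}.
\]
Indeed, a sufficiently remote tail of the product is at most $e^{a|\lambda-\lambda_i|/4}$, and the remaining factors grow polynomially. It follows that
\[
\big\|\varphi_{P_{i,n}}^+(a)+\varphi_{P_{i,n}}^-(a)-\gamma_ie^{a\lambda_i}\phi_i\big\|^2
\le C\sum_{l>n}\gamma_l^2\,e^{2a\lambda_l+a|\lambda_l|}\to0\qquad(n\to\infty).
\]
Let $i,j$ lie in the same set $J_\pm$, possibly with $i=j$, and put $E_{ij}=\phi_i\otimes\phi_j$. Then $G_{P_{i,n},P_{j,n}}(a,b)\to\gamma_i\gamma_je^{a\lambda_i+b\lambda_j}E_{ij}$. Since $\gamma_i\gamma_j\ne0$, we conclude that
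\begin{equation}\label{eq:Eij}
S(t)+kE_{ij}\in\Gc(t)\qquad\text{for all }t>0,\ k\in\R .
\end{equation}

\noindent\textbf{Step 4: Gaussian elimination.}
Suppose that $F\in L(X)$ satisfies $S(t)F\in\Gc(t)$ for all $t>0$. Then so does $(I+kE_{ij})F$, by \eqref{eq:Eij} and the identity
\[
S(t)(I+kE_{ij})F=\big[S(\tfrac t2)+k\,e^{t\lambda_i-t\lambda_j/2}E_{ij}\big]\,S(\tfrac t2)F .
\]
Starting from $F=I$, we see that every finite product of operators $I+kE_{ij}$ has this property. Every real square matrix is a product of the corresponding matrices. Indeed, row and column additions reduce it to diagonal form, and the factors with $i=j$ give all diagonal matrices, including singular ones.

Let $\Pi_N$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_N$, and let $S_N$ be the restriction of $S(T)$ to this span. Apply the preceding observation to the even and odd blocks of $F=S_N^{-1}\Pi_NK\Pi_N+(I-\Pi_N)$. This gives
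\[
\Pi_NK\Pi_N+S(T)(I-\Pi_N)\in\Gc(T).
\]
Since $K$ and $S(T)$ are compact, letting $N\to\infty$ shows that $K\in\Gc(T)$.

\noindent\textbf{Step 5: general $\varrho_0$ and smooth $v$.}
Choose $a>0$ with $\varrho_0+a\notin\pi^2\N$ and $T\Theta(a)<\varepsilon/2$. The function $\Theta(\cdot+a)-\Theta(a)$ belongs to $\Kc$ and is subcritical. Apply Steps 1--4 to this function and to $\varrho_0+a$. We obtain a step function $v\ge a$ that satisfies the inequalities of the theorem. Now take $v_n\in C_c^\infty(0,T)$ with $0\le v_n\le\sup v$ and $v_n\to v$ a.e. By \eqref{eq:cont} and dominated convergence, $v_n$ satisfies these inequalities for large $n$.
\end{proof}

\subsection{Stabilization}
We can now answer the question from the introduction.

\begin{cor}\label{cor:stab}
Let $\Theta\in\Kc$ be subcritical, $\varrho_0\in\R$ and $T,\omega,\varepsilon>0$.
\begin{enumerate}
\item[(i)] There is a smooth $T$-periodic $v\ge0$ with $E_\Theta(v)<\varepsilon$ such that $W_{\varrho_0+v}$ is uniformly exponentially stable with rate $\omega$. For $\varrho=\varrho_0+v$, system \eqref{eq:sys} is iISS, and it is ISS if $\psi=0$.
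\item[(ii)] There is a smooth $T$-periodic $v\ge0$ with $E_\Theta(v)<\varepsilon$ such that $\|W_{\varrho_0+v}(nT,0)\|\ge(3/2)^n$ for all $n\in\N$. For $\varrho=\varrho_0+v$, system \eqref{eq:sys} is not iISS.
\end{enumerate}
\end{cor}

\begin{proof}
The periodic extension of a function $v$ from Theorem~\ref{thm:dense} is smooth, and $E_\Theta(v)\le(1+1/T)\int_0^T\Theta(v)$. Write $W=W_{\varrho_0+v}$.

For (i), take $K=0$ and arrange that $\|W(T,0)\|\le e^{-\omega T}$. Any interval $[s,t]$ splits into full periods and at most two shorter intervals, on which $W$ is bounded by \eqref{eq:energy}. This gives the rate $\omega$.

For (ii), take $K=2\phi_1\otimes\phi_1$ and arrange that $\|W(T,0)-K\|<1/2$. The resolvent of $K$ has norm $2$ on the circle $|\lambda-2|=1/2$. So the rank of the associated Riesz projection is constant on the segment from $K$ to $W(T,0)$, and $W(T,0)$ has an eigenvalue of modulus greater than $3/2$.

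The statements on \eqref{eq:sys} follow from Proposition~\ref{prop:iISS}.
\end{proof}

\begin{rem}
Suppose that both components $x_0^\pm\in X_\pm$ of $x_0$ are nonzero, and let $x_1\in X$. The operator $K=\sum_\pm\|x_0^\pm\|^{-2}\,x_1^\pm\otimes x_0^\pm$ maps $x_0$ to $x_1$. By Theorem~\ref{thm:dense}, the scalar control $\varrho\ge\varrho_0$ therefore steers $x_0$ arbitrarily close to $x_1$ in any prescribed time.
\end{rem}

\begin{rem}\label{rem:overshoot}
Stabilization with small energy forces a large overshoot. Let $\varrho_0>4\pi^2$, and suppose that $x(t)=W_{\varrho_0+v}(t,0)\phi_1$ satisfies $\|x(t)\|\le M$ for all $t$. Multiply $\frac{d}{dt}\la x,\phi_1\ra=\lambda_1\la x,\phi_1\ra-v\la x,\phi_1''\ra$ by $e^{-\lambda_1t}$ and integrate over $\R_+$. This gives $1=\int_0^\infty e^{-\lambda_1t}v\la x,\phi_1''\ra\,dt$, and hence
\[
M\,\sup_{t\ge0}\int_t^{t+1}|v|\ge\frac{1-e^{-\lambda_1}}{\|\phi_1''\|}.
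\]
\end{rem}

\section{A Lyapunov criterion for persistence of the threshold}\label{sec:lyap}

We now show that subcriticality is exactly the condition under which perturbations of small energy can change the stability of the system. The estimate \eqref{eq:energy} only handles $\Theta(r)=r^2$. To gain the logarithm, we let a Lyapunov function give up regularity while $|v|$ is large and recover it afterwards. Estimates with a decreasing Sobolev index go back to work on equations with log-Lipschitz coefficients \cite{BaC94,CoL95}.

\begin{thm}\label{thm:sharp}
Let $\varrho_0\ne4\pi^2$ and $\Theta\in\Kc$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\displaystyle\liminf_{r\to\infty}\Theta(r)\,r^{-2}\ln r>0$.
\item[(ii)] There is $\varepsilon>0$ such that for every $v\in PC(\R_+,\R)$ with $E_\Theta(v)\le\varepsilon$, system \eqref{eq:sys} with $\varrho=\varrho_0+v$ is iISS if and only if $\varrho_0<4\pi^2$.
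\item[(iii)] Statement (ii) holds when $v$ is restricted to smooth, periodic, nonnegative functions.
\end{enumerate}
\end{thm}

\begin{proof}
The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) follows from Corollary~\ref{cor:stab}. Assume (i). We keep the notation $\lambda_j,\phi_j$ of Section~\ref{sec:attain}, allow multiple eigenvalues, and write $x_j=\la x,\phi_j\ra$.

\noindent\textbf{Step 1: an interpolation inequality.}
Let $\Lambda=(e^2+\varrho_0^2-2A_{\varrho_0})^{1/2}$. Its domain is $H_0^2$, and
\[
\|\Lambda x\|^2=e^2\|x\|^2+\|x''\|^2+\|x''+\varrho_0x\|^2 .
\]
Thus $\Lambda\phi_j=\ell_j\phi_j$ with $\ell_j\ge e$. For $x,y\in H_0^2$ and $0\le\theta\le1$ we have
\begin{equation}\label{eq:heinz}
|\la x'',y\ra|\le\|\Lambda^\theta x\|\,\|\Lambda^{1-\theta}y\| .
\end{equation}
For $\theta=1$ and $\theta=0$ this follows from $\|x''\|\le\|\Lambda x\|$ and $\la x'',y\ra=\la x,y''\ra$. The three lines theorem gives the general case for finite sums of eigenfunctions, which are dense in $H_0^2$.

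\noindent\textbf{Step 2: the Lyapunov function.}
If $\varrho_0<4\pi^2$, put $\omega=0$. If $\varrho_0>4\pi^2$, choose $\omega\in(0,\lambda_1)$ that is not an eigenvalue. In both cases there is $\kappa>0$ with $|\lambda_j-\omega|\ge3\kappa\ell_j^2$ for all $j$. Let $\iota_j=\operatorname{sign}(\omega-\lambda_j)$. Choose $L\ge1$ such that $\ell_j\le L$ for the finitely many $j$ with $\iota_j=-1$. Define
\[
F(r)=\sup_{\ell\ge e}\frac{\max\{Lr\ell-\kappa\ell^2,0\}}{\ln\ell},\qquad r\ge0 .
\]
This function is finite and convex, and it vanishes near zero. Treating $\ell\le\sqrt r$ and $\ell>\sqrt r$ separately, we find for large $r$ that
\[
F(r)\le Lr^{3/2}+\frac{L^2r^2}{2\kappa\ln r}.
\]
So (i) implies $F\le C_0\Theta$ on $\R_+$ for some $C_0>0$. Put $\varepsilon=(1-e^{-\kappa})/(2C_0)$. If $E_\Theta(v)\le\varepsilon$, then the solution of
\[
\dot\vartheta=F(|v(t)|)-\kappa\vartheta,\qquad\vartheta(0)=0,
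\]
satisfies $0\le\vartheta(t)\le C_0E_\Theta(v)/(1-e^{-\kappa})\le1/2$. We define
\begin{equation}\label{eq:Z}
Z(t,x)=\sum_j\iota_j\,\mu_j(t)^2x_j^2,\qquad\mu_j(t)=\ell_j^{-\iota_j\vartheta(t)} .
\end{equation}
Then $-L\|x\|^2\le Z(t,x)\le\|x\|^2$.

\noindent\textbf{Step 3: the dissipation inequality.}
Let $x(t)=W_{\varrho_0+v}(t,t_0)x_0$ with $x_0\in H_0^2$. Since $x\in H^1_{\rm loc}(X)\cap L^2_{\rm loc}(D)$ and $\dot\vartheta$ is locally bounded, the termwise derivative of \eqref{eq:Z} along $x$ converges in $L^1_{\rm loc}$. With $y=\sum_j\iota_j\mu_j^2x_j\phi_j$, we obtain a.e.
\[
\frac12\frac{d}{dt}Z=\omega Z-\sum_j\big(|\lambda_j-\omega|+\dot\vartheta\ln\ell_j\big)\mu_j^2x_j^2-v\la x'',y\ra .
\]
For both signs of $\iota_j$ we have $\ell_j^{-\vartheta}\le\mu_j$ and $\ell_j^{\vartheta}\mu_j\le L$. Hence \eqref{eq:heinz} with $\theta=\frac12-\vartheta$ gives
\[
|\la x'',y\ra|\le L\sum_j\ell_j\mu_j^2x_j^2 .
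\]
By the definitions of $\vartheta$ and $F$,
\[
L|v|\ell_j-\dot\vartheta\ln\ell_j=\big(L|v|\ell_j-F(|v|)\ln\ell_j\big)+\kappa\vartheta\ln\ell_j\le2\kappa\ell_j^2 .
\]
Combining these estimates and using $\ell_j\mu_j\ge1$, we arrive at
\begin{equation}\label{eq:Zdot}
\frac{d}{dt}Z(t,x(t))\le2\omega Z(t,x(t))-2\kappa\|x(t)\|^2 .
\end{equation}

\noindent\textbf{Step 4: conclusion.}
Let $\varrho_0<4\pi^2$. Then $\omega=0$ and all $\iota_j=1$. So $Z(t,x)=\|\Lambda^{-\vartheta(t)}x\|^2$ is a non-coercive Lyapunov function. By \eqref{eq:Zdot} and density,
\begin{equation}\label{eq:datko}
\int_{t_0}^\infty\|W_{\varrho_0+v}(t,t_0)x_0\|^2dt\le\frac{\|x_0\|^2}{2\kappa},\qquad t_0\ge0,\ x_0\in X .
\end{equation}
Datko's theorem \cite{Dat72} states that a strongly continuous evolution family with such an integral bound and with $\|W(t,s)\|\le Ce^{C(t-s)}$ is uniformly exponentially stable. The growth bound holds because $v$ is bounded. So \eqref{eq:sys} is iISS by Proposition~\ref{prop:iISS}.

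Let $\varrho_0>4\pi^2$, and take $t_0=0$ and $x_0=\phi_1$. Then $Z(0,x_0)=-1$, and \eqref{eq:Zdot} gives
\[
-L\|x(t)\|^2\le Z(t,x(t))\le-e^{2\omega t}.
\]
This solution grows exponentially, so \eqref{eq:sys} is not iISS.
\end{proof}

\begin{rem}
For $\varrho_0<4\pi^2$, the number $\varepsilon$ does not depend on $\sup|v|$, but boundedness of $v$ cannot be dropped. Let $\Theta(r)=r^2/\ln(e+r)$, $q_n=q_0+n$ and $\tau_n=q_n^{-4}\sqrt{\ln q_n}$. Put $\varrho=2q_n^2$ on $[n,n+\tau_n)$ and $\varrho=\varrho_0$ elsewhere. For large $q_0$ the energy is small. Then \eqref{eq:datko} holds, because its proof only uses local boundedness of $v$. On the other hand, test \eqref{eq:form} with $\chi(z)\cos q_nz$ for a fixed nonzero $\chi\in C_c^\infty(0,1)$. This gives $\|W_\varrho(n+\tau_n,n)\|\ge e^{\tau_n(q_n^4-Cq_n^2)}\to\infty$, so $W_\varrho$ is not uniformly stable.
\end{rem}

\section{Examples}\label{sec:examples}

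In the first two examples, $\varrho_0$ is arbitrary and $\varrho\ge\varrho_0$ is a smooth periodic coefficient from Corollary~\ref{cor:stab}(i). The ends are clamped, and $V$ is given by \eqref{eq:V}.

\subsection{KS equation with a saturated bilinear input}
Consider the equation of \cite[Section 6.1]{HMW25}, now with variable anti-diffusion:
\[
x_t=-x_{zzzz}-\varrho(t)x_{zz}-\mu(t)x+\frac{x\,|\sin t|}{1+e^{-zt}x^2}\,u(t).
\]
Here $\mu\ge0$ is continuous and $U=\R$. The last term satisfies $(\mathcal H)$, since $r\mapsto r/(1+ar^2)$ is $1$-Lipschitz for $a\ge0$. In the proof of Proposition~\ref{prop:iISS}, the term $-\mu x$ contributes $-2\mu V\le0$ to $\dot V$. So the equation is iISS, with the coercive iISS Lyapunov function $\ln(1+V)$, however large $\varrho_0$ is.

\subsection{KS equation with convection}
Let $U=X$ and consider
\[
x_t=-x_{zzzz}-\varrho(t)x_{zz}-xx_z+u .
\]
Since $\la xx',x\ra=0$, the usual Galerkin argument \cite[Chapter III]{Tem97} gives unique global weak solutions. We have $\|xx'\|\le\|x\|\|x''\|$ on $H_0^2$. So \eqref{eq:Vdot} with $f=u-xx'$ and Young's inequality give
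\[
\dot V\le-\tfrac12\|x\|^2+C\|x\|^4+C\|u\|^2 .
\]
Hence $\dot V\le-cV+C\|u\|^2$ as long as $V$ is below a fixed positive level. For small initial states and inputs that level is never reached, and the equation is locally ISS.

\subsection{Other boundary conditions}
For hinged ends, where $x=x_{zz}=0$, the function $\sin\pi z$ is an eigenfunction for every $\varrho$, with eigenvalue $\pi^2(\varrho-\pi^2)$. For periodic boundary conditions the same holds for $\sin2\pi z$, with eigenvalue $4\pi^2(\varrho-4\pi^2)$. In both cases, every coefficient $\varrho(t)\ge\varrho_0>4\pi^2$ produces an exponentially growing solution of the linear equation. So Corollary~\ref{cor:stab}(i) fails for these boundary conditions.

\section{Conclusion}\label{sec:conclusion}

For the clamped linear KS equation, no lower bound on a time-varying anti-diffusion excludes iISS. Additional anti-diffusion can approximate, in any fixed time, every compact operator that commutes with the reflection. The threshold $4\pi^2$ persists under perturbations of small $\Theta$-energy precisely when $\Theta$ grows at least like $r^2/\ln r$. Two problems remain open. The first is to find the least amplitude of $\varrho$ that achieves a given decay rate. The second is whether the equation with convection can be stabilized globally in this way.

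\end{document}
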